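# Stochastic Approximation with Horizon-Optimal Block-Coordinate Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-coordinate optimal stepsizes (BCOS) of Jiang and Xiao come from an ideal rule that knows the target and minimizes the expected squared distance to it after one step. We determine how much is gained by using the same information to plan for $T$ steps. The setting is a strongly convex quadratic with additive isotropic Gaussian gradient noise, an arbitrary block partition and a generic starting point. The one-step rule always has mean squared error $\Theta(1/T)$. The best rule has error
$$e^{-\Theta(T)},\qquad e^{-\Theta((T/\log T)^{1/3})},\qquad \Theta(T^{-2}),\qquad \Theta\big(1/(T\log T)\big)\qquad\text{or}\qquad \Theta(1/T),$$
according as an *effective block size* is $1$, $2$, $3$, $4$ or at least $5$. For almost every Hessian this integer is the size of the smallest block. In that case, giving a single coordinate its own stepsize makes the optimal error exponentially small in any fixed dimension. Like the ideal BCOS rule, our rules know the target and may take negative steps, so they are benchmarks rather than practical algorithms.

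**Keywords:** stochastic approximation, block coordinate methods, lower bounds, optimal stepsizes, controllability.

## 1 Introduction

We study the problem of finding a root $x_*$ of a map $G:\mathbf R^n\to\mathbf R^n$ from noisy evaluations (Robbins and Monro, 1951). The coordinates are split into $m$ blocks of sizes $n_1,\dots,n_m$, and each block has its own stepsize:
$$x_{t+1,k}=x_{t,k}-\gamma_{t,k}\,d_{t,k},\qquad k=1,\dots,m. \tag{1}$$
Throughout, the search direction is
$$d_t=G(x_t)+\sigma\xi_t, \tag{2}$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian vectors. The usual aiming and growth conditions require that, for some $0<\mu\le L$ and all $x$,
$$\langle x-x_*,G(x)\rangle\ge\mu\|x-x_*\|^2,\qquad \|G(x)\|\le L\|x-x_*\|. \tag{3}$$
Our main case is the gradient of a quadratic: $G(x)=A(x-x_*)$, with $A$ symmetric and $\mu I\preceq A\preceq LI$.

### 1.1 One-step optimal and horizon-optimal stepsizes

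Jiang and Xiao (2025, Section 2.1) minimize the conditional expectation $\mathbf E_t\|x_{t+1}-x_*\|^2$ over the stepsizes and obtain
$$\widehat\gamma_{t,k}=\frac{\langle x_{t,k}-x_{*,k},\,\mathbf E_t[d_{t,k}]\rangle}{\mathbf E_t[\|d_{t,k}\|^2]}. \tag{4}$$
They derive their practical methods by approximating (4), and they prove an $\mathcal O(1/t)$ rate for a conceptual version under an aiming condition. Jiang and Xiao (2026) extend the one-step criterion to matrix preconditioners.

We ask how far the ideal rule itself can be improved. A *rule* is any choice of real stepsizes $\gamma_{t,k}$ made before $\xi_t$ is drawn. It may depend on the past trajectory and on $G$, $\sigma$ and $x_*$. Define
$$\mathcal E_T=\inf_{\text{rules}}\mathbf E\|x_T-x_*\|^2,\qquad \mathcal N_\varepsilon=\inf_{\text{rules}}\mathbf E\min\{t:\|x_t-x_*\|\le\varepsilon\}.$$

Minimax lower bounds (e.g., Agarwal et al., 2012) do not apply to these quantities, because they rely on $x_*$ being unknown. Greedy stepsizes for noisy quadratics appear in Schaul et al. (2013). The closest result we know is that of Wu et al. (2018, Theorem 3): among *deterministic schedules*, the greedy one is optimal at every horizon on univariate and spherical quadratics. Nguyen et al. (2019) obtain an $\Omega(1/t)$ bound on a particular family by optimizing the error recursion one step at a time. We show that feedback changes the answer, even for a univariate quadratic.

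Several of our tools are classical. A scalar state can be contracted by multiplicative noise (Arnold et al., 1983; Ranade and Sahai, 2019). Radial Lyapunov functions go back to Lamperti (1960), and superharmonic functions of Gaussian vectors are central in Stein (1981). Steering a random walk by controlling its variance was studied, in other models, by Alexander (2013) and Gurel-Gurevich et al. (2014). Our treatment of coupled blocks adapts the reachable subspace of Kalman (1960).

### 1.2 Contributions and outline

We determine the orders of $\mathcal E_T$ and $\mathcal N_\varepsilon$ for every strongly convex quadratic and every partition, from a generic starting point.

- In Section 2, we define the effective block size $b_*$ and state the five optimal rates. The rule (4) has the optimal order if and only if $b_*\ge5$. That case is the simplest. The main content is the four faster regimes and the formula for $b_*$.
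- In Section 3, we prove the lower bounds. They extend to nonlinear maps satisfying the growth condition, with the smallest block size in place of $b_*$.
- In Section 4, we construct rules that attain the bounds. For coordinate-wise stepsizes we also obtain the exponential rate for every map satisfying (3).
- Section 5 concludes, and two technical proofs are in the appendix.

**Scope.** The rules we construct use $x_*$, $G$ and the horizon, and some of their stepsizes are negative or very large. Our results do not cover momentum directions, decoupled weight decay, or stepsizes that depend on the current sample. Constants may depend on the problem, including its dimension.

### 1.3 Notations

Let $X_k$ be the coordinate subspace of block $k$ and $P_k$ the orthogonal projection onto it. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. Positive constants $c,C$ may change from line to line. They may depend on $G$, $\sigma$, $x_0$ and the partition, but not on the rule, the current iterate, or the parameters $T,\varepsilon,M,\Lambda$.

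In all proofs we replace $x$ by $L(x-x_*)/\sigma$, $d$ by $d/\sigma$ and $\gamma$ by $L\gamma$. Thus $x_*=0$, $L=\sigma=1$ and $\mu\le1$. A superscript $+$ marks a value after a step.

## 2 The optimal rates

### 2.1 Effective block size

Let $G(x)=A(x-x_*)$. Call a subspace $W$ *invariant* if $AW\subseteq W$ and $P_kW\subseteq W$ for all $k$. Since these matrices are symmetric, $W^\perp$ is then invariant too, and $\Pi_W$ commutes with $A$ and every $P_k$. Therefore $\Pi_W(x_t-x_*)$ follows its own recursion of the form (1)–(2), whose blocks are the nonzero spaces $P_kW$.

The *effective block size* is
$$b_*=\max_{W\neq0\text{ invariant}}\ \ \min_{k:\,P_kW\neq0}\ \dim P_kW. \tag{5}$$
We call $x_0$ *generic* if $\Pi_W(x_0-x_*)\ne0$ for some maximizer $W$ in (5). The non-generic points form a proper affine subspace.

Clearly $\min_kn_k\le b_*\le\max_kn_k$, and both extremes occur.

- If $A$ is block diagonal, then $b_*=\max_kn_k$, because each $X_k$ is invariant.
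- Suppose a smallest block $X_k$ contains a vector $v$ such that $v,Av,\dots,A^{n-1}v$ span $\mathbf R^n$. An invariant $W$ with $P_kW=0$ is orthogonal to all these vectors, so it is zero. Hence $b_*=\min_kn_k$, and every $x_0\neq x_*$ is generic.

The second case holds for almost every $A$. Indeed, for a coordinate vector $v$, the determinant of $[v,Av,\dots,A^{n-1}v]$ is a polynomial in $A$. It is nonzero when $A$ is tridiagonal with nonzero off-diagonal entries, in an ordering that starts at $v$.

### 2.2 Main result

**Theorem 1 (Optimal rates).** *Consider (1)–(2) with $G(x)=A(x-x_*)$, where $A$ is symmetric positive definite, and let $x_0$ be generic. As $\varepsilon\to0$ and $T\to\infty$, we have $\mathcal N_\varepsilon=\Theta(H_{b_*}(\varepsilon))$, and $\mathcal E_T$ is given by row $b=b_*$ of the following table.*

| $b$ | $H_b(\varepsilon)$ | $\mathcal E_T$ |
|---|---|---|
| $1$ | $\log(1/\varepsilon)$ | $\exp(-\Theta(T))$ |
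| $2$ | $\log^2(1/\varepsilon)\,\log\log(1/\varepsilon)$ | $\exp\big(-\Theta((T/\log T)^{1/3})\big)$ |
| $3$ | $\varepsilon^{-1}$ | $\Theta(T^{-2})$ |
| $4$ | $\varepsilon^{-2}/\log(1/\varepsilon)$ | $\Theta(1/(T\log T))$ |
| $\ge5$ | $\varepsilon^{-2}$ | $\Theta(1/T)$ |

In contrast, the order of the one-step rule does not depend on the partition. The following is proved in Appendix A.1.

**Proposition 2.** *Suppose (3) holds and $x_0\neq x_*$. For every partition, the rule (4) gives $\mathbf E\|x_T-x_*\|^2=\Theta(1/T)$.*

For example, let $A$ be positive definite and tridiagonal with nonzero off-diagonal entries, and let $n\ge10$. With one common stepsize, no rule beats order $1/T$. Now give the first $j$ coordinates a second, shared stepsize. The choices $j=1,\dots,5$ produce the five rows of the table, however large $n$ is. The rule (4) stays at $\Theta(1/T)$ in all five cases.

## 3 Lower bounds

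This section uses only the growth condition. The proofs also allow the rule to use extra randomness, as long as $\xi_t$ is independent of everything known when the stepsizes are chosen.

**Theorem 3.** *Suppose $\|G(x)\|\le L\|x-x_*\|$ for all $x$, $x_0\ne x_*$, and every block has size at least $b$. Then for every rule, every $T\ge0$ and all sufficiently small $\varepsilon$,*
$$\mathbf P(\|x_T-x_*\|\le\varepsilon)\le\frac{C(1+T)}{H_b(\varepsilon)}. \tag{6}$$
*Moreover, $\mathcal N_\varepsilon\ge cH_b(\varepsilon)$, and $\mathcal E_T$ is bounded below as in row $b$ of the table.*

The lower bounds in Theorem 1 follow by applying Theorem 3 to $\Pi_W(x_t-x_*)$, where $W$ is a maximizer in (5) with $\Pi_W(x_0-x_*)\ne0$.

### 3.1 One-step inequalities

Condition on the past and let $x$ be the current iterate, which is nonzero almost surely. Put
$$r=\|x\|,\qquad \Gamma=\sum_k\gamma_kP_k,\qquad \bar\gamma=\max_k|\gamma_k|,\qquad a=x-\Gamma G(x).$$
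Then
$$x^+=a-\Gamma\xi,\qquad (1-\bar\gamma)r\le\|a\|\le(1+\bar\gamma)r. \tag{7}$$

The next lemma extends a known bound on the inverse moment of a noncentral chi-square variable.

**Lemma 4.** *Let $\xi$ be standard Gaussian in $\mathbf R^\nu$, let $0<p\le\nu-2$, and let $D,\tau\ge0$. For every $v\in\mathbf R^\nu$,*
$$\mathbf E\big(D+\|v+\sqrt\tau\,\xi\|^2\big)^{-p/2}\le\big(D+\|v\|^2+(\nu-2-p)\tau\big)^{-p/2}.$$

*Proof.* By monotone convergence we may assume $D>0$. Write the right side as $h(v,\tau)=Q^{-p/2}$. Then
$$\frac12\sum_i\partial_{v_i}^2h=-\frac p2\,Q^{-p/2-1}\Big(\nu-(p+2)\frac{\|v\|^2}{Q}\Big)\le\partial_\tau h.$$
For a Brownian motion $B$, Itô's formula shows that $h(v+B_s,\tau-s)$ is a bounded supermartingale on $[0,\tau]$. Compare its means at $s=0$ and $s=\tau$. ∎

**Lemma 5.** *If every block has size at least $b$, the following hold for every $\Gamma$.*

*(a) For fixed $0<p<b$: $\ \mathbf E\|x^+\|^{-p}\le C\min\{\|a\|^{-p},\bar\gamma^{-p}\}\le C(1+r^{-p})$.*

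*(b) For $0<p<b-2$ and $q=b-2-p$: $\ \mathbf E\|x^+\|^{-p}\le(r^{-2}+1/q)^{p/2}$.*

*(c) For $b\ge3$: $\ \mathbf E\|x^+\|^{-1}\le r^{-1}+C$.*

*Proof.* (a) The function $\|y\|^{-p}$ is locally integrable in each block, so $\sup_v\mathbf E\|v+\xi_k\|^{-p}<\infty$. Using the block with $|\gamma_k|=\bar\gamma$ gives the bound $C\bar\gamma^{-p}$.

Next take a block with $\|a_k\|\ge\|a\|/\sqrt m$. On the ball of radius $\|a_k\|/2$ about the origin, the density of $x_k^+$ is at most $C\|a_k\|^{-n_k}$, uniformly in $\gamma_k$. Integrating inside and outside this ball gives the bound $C\|a\|^{-p}$. Finally, by (7), either $\bar\gamma\ge1/2$ or $\|a\|\ge r/2$.

(b) Applying Lemma 4 to one block at a time gives
$$\mathbf E\|x^+\|^{-p}\le(\|a\|^2+q\bar\gamma^2)^{-p/2}. \tag{8}$$
By (7) and the Cauchy–Schwarz inequality,
$$1\le\|a\|/r+\bar\gamma\le(r^{-2}+1/q)^{1/2}(\|a\|^2+q\bar\gamma^2)^{1/2}.$$

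(c) Let $w=\mathbf E\|x^+\|^{-1}$. Inequality (8) also holds for $q=0$, so $w\|a\|\le1$. Part (a) gives $w\bar\gamma\le C$. Hence $w\le w\|a\|/r+w\bar\gamma\le r^{-1}+C$. ∎

Blocks of size two require a logarithmic potential. Write $\ell=\log(1/r)$. For large $\Lambda$, let $\Phi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, has $\Phi''(\ell)=\log(2+\ell)$ on $(0,\Lambda)$, and is affine on $[\Lambda,\infty)$. Uniformly in $\Lambda$,
$$\Phi(\ell)+\Phi'(\ell)\le Ce^{\ell},\qquad \Phi(\Lambda)\ge c\Lambda^2\log\Lambda.$$

**Lemma 6.** *Suppose every block has size at least two. For all large $\Lambda$ and every $\Gamma$,*
$$\mathbf E\,\Phi(\ell^+)-\Phi(\ell)\le\begin{cases}C&\text{for all }\ell,\\ C\,\Phi'(\Lambda)e^{-\Lambda}&\text{for }\ell\ge2\Lambda.\end{cases}$$

The proof is in Appendix A.2.

### 3.2 Proof of Theorem 3

Write $r_t=\|x_t\|$ and $\ell_t=\log(1/r_t)$. In each case, (6) follows from Markov's inequality and the bound listed.

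- For $b=1$, Lemma 5(a) gives $\mathbf E(1+r_T^{-1/2})\le C^{T+1}$. Hence $\mathbf E\log(1+r_T^{-1/2})\le C(1+T)$.
- For $b=2$, Lemma 6 with $\Lambda=\log(1/\varepsilon)$ gives $\mathbf E\Phi(\ell_T)\le C(1+T)$.
- For $b=3$, Lemma 5(c) gives $\mathbf Er_T^{-1}\le C(1+T)$.
- For $b=4$, take $q=1/\log(1/\varepsilon)$ and $p=2-q$. Lemma 5(b) and subadditivity of $y\mapsto y^{p/2}$ give $\mathbf Er_T^{-p}\le C+T/q$. Here $\varepsilon^{-p}=\varepsilon^{-2}/e$.
- For $b\ge5$, Lemma 5(b) gives $\mathbf Er_T^{-2}\le r_0^{-2}+T/(b-4)$.

A rule can be modified to stop moving once $r_t\le\varepsilon$. Thus (6) also bounds the probability of reaching the ball by time $T$, which gives $\mathcal N_\varepsilon\ge cH_b(\varepsilon)$.

Choosing $\varepsilon$ so that the right side of (6) equals $1/2$ gives $\mathcal E_T\ge\varepsilon^2/2$. This is the claimed bound for every $b\ne2$.

For $b=2$ the mean squared error is governed by a rare event. Put
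$$\phi_t=\big(1-\Phi(\ell_t)/\Phi(3\Lambda)\big)_+.$$
By convexity, $\phi_t\ge1/3$ when $\ell_t\le2\Lambda$, and we use the first bound of Lemma 6 there. We use the second bound when $2\Lambda<\ell_t<3\Lambda$. When $\ell_t\ge3\Lambda$, we have $\phi_t=0$. In all three cases,
$$\mathbf E_t\phi_{t+1}\ge(1-\theta)\phi_t-Ce^{-\Lambda},\qquad\theta=\frac{C}{\Lambda^2\log\Lambda}.$$
Take $\Lambda=\kappa(T/\log T)^{1/3}$, with the constant $\kappa$ large enough that $\theta T\le\Lambda/4$ for large $T$. Then, for large $T$,
$$\mathbf P(\ell_T<3\Lambda)\ge\mathbf E\phi_T\ge\tfrac13e^{-\Lambda/2}-CTe^{-\Lambda}\ge e^{-\Lambda}.$$
Therefore $\mathbf Er_T^2\ge e^{-7\Lambda}$. ∎

The same inequalities show that the gains at sizes three and four cannot hold at all times for a single rule.

**Corollary 7.** *Under the assumptions of Theorem 3 with $b\ge3$, every rule satisfies*
$$\limsup_{t\to\infty}\ t\,\mathbf E\|x_t-x_*\|^2\ge(b-2)\sigma^2/L^2.$$

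*Proof.* Apply Jensen's inequality to Lemma 5(b) and let $p\to0$. This gives
$$\mathbf E_t\log r_{t+1}^{-2}\le\log r_t^{-2}+\frac{r_t^2}{b-2}.$$
Suppose $\mathbf Er_t^2\le\kappa/t$ for all $t\ge t_0$, where $\kappa<b-2$. By Lemma 5(a), $\mathbf E\log r_{t_0}^{-2}$ is finite. Summing gives
$$\log(T/\kappa)\le\mathbf E\log r_T^{-2}\le C+\frac{\kappa}{b-2}\log T,$$
which fails for large $T$. ∎

## 4 Rules that attain the bounds

Two mechanisms are involved. A small block can use its noise to search for its target, and then stop by taking stepsize zero. Also, a block sent far away makes the gradients of coupled blocks large. Those blocks can then move with tiny stepsizes and pick up almost no noise.

### 4.1 Coordinate-wise stepsizes

**Proposition 8.** *If (3) holds and all blocks have size one, then $\mathcal E_T\le Ce^{-cT}$.*

*Proof.* For all real $z$, we have $|1-z|^{1/2}\le1-z/2-z^2/8+C|z|^3$. We can therefore fix $s\in(0,\mu]$ such that $\varrho:=\mathbf E|1-s\xi|^{1/2}<1$ for a scalar standard Gaussian $\xi$.

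Let $g=G(x)$, and let $\eta_k\in\{\pm1\}$ satisfy $\eta_kg_k=|g_k|$. Choose
$$\gamma_k=\frac{s\eta_kx_k}{1+s|g_k|},\qquad\text{so that}\qquad x_k^+=\frac{x_k(1-s\eta_k\xi_k)}{1+s|g_k|}. \tag{9}$$
After $N=\lfloor T/2\rfloor$ such steps,
$$\mathbf E\|x_N\|^{1/2}\le\sum_k\mathbf E|x_{N,k}|^{1/2}\le C\varrho^N,\qquad \mathbf E\|x_N\|^2\le C(1+\mu^2)^N.$$
If $\|x_N\|\le\varrho^N$, stop moving. The opposite event has probability at most $C\varrho^{N/2}$. On that event, take $N$ steps with common stepsize $\mu$, each of which satisfies $\mathbf E\|x^+\|^2\le(1-\mu^2)\|x\|^2+\mu^2n$. The final error is at most
$$\varrho^{2N}+C(1-\mu^4)^N+Cn\varrho^{N/2}.\qquad∎$$

### 4.2 Moving a single block

From now on $G(x)=Ax$. Fix a block $k$, let $A_{kk}$ be the restriction of $P_kA$ to $X_k$, and write
$$x=z+Yz+u,\qquad z=(I-P_k)x,\qquad Yz=-A_{kk}^{-1}P_kAz. \tag{10}$$
Thus $u\in X_k$ is the deviation of block $k$ from its minimizer with the other blocks held fixed. If only block $k$ moves, then
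$$u^+=u-\gamma(A_{kk}u+\xi_k).$$

A *reset of block $k$* consists of $n_k$ such steps whose stepsizes are the reciprocals of the eigenvalues of $A_{kk}$. As in the classical finite termination of gradient descent, the product of the matrices $I-\gamma A_{kk}$ is zero. After a reset, $u$ is therefore independent of the earlier history and has a fixed nondegenerate centered Gaussian law. A *global reset* does the same for $x$ in $n$ steps, using common stepsizes and the eigenvalues of $A$.

**Lemma 9.** *Let $W$ be invariant and $b=\dim P_kW\ge1$. For small $\varepsilon$ and any starting point, there is a rule that moves only block $k$, takes at most $CH_b(\varepsilon)$ steps, and ends with*
$$\|\Pi_Wu\|\le\varepsilon,\qquad\|u\|\le\varepsilon^{-C},$$
*except with probability at most $1/(4m)$. If $b=1$, the exceptional probability is at most $2\varepsilon$.*

*Proof.* The vector $y=\Pi_Wu$ lies in a $b$-dimensional space and follows
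$$y^+=y-\gamma(By+\xi),\qquad\mu I\preceq B\preceq I,$$
where $\xi$ is standard Gaussian in that space. In this proof, $r=\|y\|$ and $\ell=\log(1/r)$. The rule begins with a reset of block $k$.

*Case $b=1$.* Apply (9) to $y$ for $C\log(1/\varepsilon)$ steps. Then $\mathbf Er^{1/2}\le\varepsilon^{3/2}$, so $\mathbf P(r>\varepsilon)\le\varepsilon$. These stepsizes lie in $[0,1/\mu]$.

*A common scheme for $b\ge2$.* We will find a constant $\bar r>0$, stepsizes $\gamma=sr\in[0,1]$, and a nonnegative nonincreasing function $U\le CH_b(\varepsilon)$ on $[\varepsilon/2,2\bar r]$ such that
$$\mathbf E\big[U(r^+)\mathbf 1\{r/2\le r^+\le2r\}\big]\ge U(r)+c\qquad\text{for }\varepsilon<r\le\bar r. \tag{11}$$
The rule takes this step when $\varepsilon<r\le\bar r$, performs a reset when $r>\bar r$, and stops when $r\le\varepsilon$.

Extend $U$ to all $r$ by its endpoint values. Call one ordinary step, together with the resets that follow it, a cycle. Each reset gives $r\le\bar r$ with a fixed positive probability, so a cycle has conditional expected length at most $C$. The same holds for the initial resets.

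The resets in a cycle take $r$ from above $\bar r$ to at most $\bar r$, so together they do not decrease $U$. By (11), every cycle raises $U$ by at least $c$ in conditional expectation. Since $0\le U\le CH_b(\varepsilon)$, the expected total time is at most $CH_b(\varepsilon)$. Truncating the rule at $8m$ times this bound causes failure with probability at most $1/(8m)$.

*Verification of (11) for $b=2$.* Take
$$\bar r=\tfrac12,\qquad\Lambda=\log(2/\varepsilon),\qquad s^2=\frac1{100\log\Lambda},\qquad U=\frac{\ell^2}{s^2}.$$
The mean $a=y-\gamma By$ satisfies $3r/4\le\|a\|\le r$. On the event $E=\{\|\xi\|\le1/(4s)\}$, we have $r^+\in[r/2,2r]$ and, in complex notation,
$$\ell^+=\log(1/\|a\|)-\log|1+\rho e^{i\vartheta}|,\qquad s\|\xi\|\le\rho=\frac{\gamma\|\xi\|}{\|a\|}\le\frac13.$$
Here $\vartheta$ is uniform given $\|\xi\|$. The series
$$\log|1+\rho e^{i\vartheta}|=\sum_{j\ge1}\frac{(-1)^{j+1}\rho^j\cos(j\vartheta)}{j}$$
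has mean zero and variance at least $\rho^2/2$. Also $\mathbf P(E^c)=e^{-1/(32s^2)}\le\Lambda^{-3}$ and $0\le\ell\le\Lambda$. For small $\varepsilon$, it follows that
$$\mathbf E[(\ell^+)^2\mathbf 1_E]\ge\ell^2-\Lambda^{-1}+\tfrac12s^2\,\mathbf E[\|\xi\|^2\mathbf 1_E]\ge\ell^2+\tfrac14s^2.$$

*Verification of (11) for $b\ge3$.* Let $e=y/r$ and $\zeta=s(By+\xi)$, so that $r^+=r\|e-\zeta\|$. For $\|\zeta\|\le1/2$,
$$\ell^+-\ell=\langle e,\zeta\rangle-\tfrac12\|\zeta\|^2+\langle e,\zeta\rangle^2+\mathcal O(\|\zeta\|^3).$$
Take $U=f(\ell)$, where $f$ is positive and increasing, and its first three derivatives on $[\ell-1,\ell+1]$ are bounded by $Cf(\ell)$.

The quantity $f(\ell^+)\mathbf 1\{\|\zeta\|\le1/2\}$ is at least its second-order Taylor polynomial in $\zeta$ minus $Cf(\ell)\|\zeta\|^3$. This also holds for $\|\zeta\|>1/2$, where the lower bound is negative if $C$ is large. Since $\mathbf E\langle e,\zeta\rangle\ge\mu sr$ and $\|By\|\le r$, the left side of (11) exceeds $U(r)$ by at least
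$$\mu sr\,f'+\tfrac12s^2\big(f''-(b-2)f'\big)-C(s^3+s^2r^2)f. \tag{12}$$
We make the following choices.

| $b$ | $f(\ell)$ | $s$ | lower bound on (12) |
|---|---|---|---|
| $3$ | $e^{\ell}-e^{4\ell/5}$ | $r^{2/5}$ | $2/25-Cr^{1/5}$ |
| $4$ | $e^{2\ell}/\ell$ | $\mu r\ell$ | $\mu^2(1-1/\ell)-Cr\ell^2$ |
| $\ge5$ | $e^{2\ell}$ | $\mu r/(b-4)$ | $\mu^2/(b-4)-Cr$ |

For a sufficiently small constant $\bar r$, each row gives (11), and $U(\varepsilon/2)\le CH_b(\varepsilon)$.

*The bound on $\|u\|$.* The rule takes at most $C\varepsilon^{-2}$ steps. So, except with probability $\varepsilon$, all its noise vectors have norm at most $1/\varepsilon$. In that case $\|u\|\le C/\varepsilon$ after the last reset. For $b\ge2$, each later step has $\gamma\in[0,1]$ and adds at most $1/\varepsilon$ to $\|u\|$. For $b=1$, there are only $C\log(1/\varepsilon)$ later steps, all with bounded stepsizes. Either way, $\|u\|\le\varepsilon^{-C}$. ∎

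### 4.3 Using one block to steer the others

Let $K_k$ be the smallest invariant subspace containing $X_k$. We keep the notation (10).

**Lemma 10.** *For $M\ge2$ and any starting point with $\|x\|\le M$, there is a rule of at most $C\log M$ steps whose final value $z'$ of $z$ satisfies*
$$\|z'-\Pi_{K_k^\perp}x\|\le1/M$$
*with probability at least $1-1/M$.*

*Proof.* Call $v\in X_k^\perp$ *steerable* if there is a constant $C_v$ with the following property. For every $M\ge2$, every $|\theta|\le M$ and every starting point with $\|z\|\le M$, some rule of at most $C_v\log M$ steps achieves
$$\|z'-z-\theta v\|\le1/M\quad\text{with probability at least }1-1/M.$$
It suffices to verify this for large $M$. Concatenating rules, with $M$ replaced by a constant multiple, shows that the steerable vectors form a subspace $S$.

Put $\widetilde A=A(I+Y)$ on $X_k^\perp$. For $l\ne k$, the search direction of block $l$ is
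$$d_l=P_l\widetilde Az+P_lAu+\xi_l. \tag{13}$$
Set $N=M^4$.

*Step 1: $P_lAX_k\subseteq S$ for $l\neq k$.* Let $R=P_lAX_k$, and let $v\in R$ be a unit vector. Maintain a residual $\rho\in R$, initially $\theta v$, and repeat the following round.

1. Reset block $k$, and call the resulting deviation $u$.
2. Move block $k$ with stepsize $N$. Its deviation becomes $u+N\omega$, where $\omega=-(A_{kk}u+\xi_k)$. Put $w=P_lA\omega$.
3. Move only block $l$, and update the residual, using
$$\gamma_l=-\frac{\langle\rho,w\rangle}{N(1+\|w\|^2)},\qquad\rho^+=\rho-\frac{\langle\rho,w\rangle}{1+\|w\|^2}\,w.$$

The vector $w$ is known before the last move. It is independent of earlier rounds and has a fixed nondegenerate Gaussian law on $R$. As in randomized Kaczmarz methods (Strohmer and Vershynin, 2009),
$$\|\rho^+\|^2\le\|\rho\|^2-\frac{\langle\rho,w\rangle^2}{1+\|w\|^2},\qquad\text{hence}\qquad\mathbf E\|\rho^+\|^2\le(1-c)\|\rho\|^2.$$
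After $C\log M$ rounds, $\|\rho\|\le1/(2M)$ except with probability $1/(2M)$. Throughout, $\|\rho\|\le M$ and $|\gamma_l|\le M/N$.

By (13), one round changes $z+\rho$ by exactly
$$-\gamma_l\big(P_l\widetilde Az+P_lAu+\xi_l\big).$$
For large $M$, all the Gaussian vectors $u$ and $\xi_l$ appearing here have norm at most $M$, except with probability $1/(2M)$. While the accumulated change is at most $1$, we have $\|z\|\le3M+1$, so each round contributes at most $CM^2/N$. By induction, the total change is at most $CM^{-2}\log M\le1/(2M)$. Thus $v$ is steerable.

*Step 2: $P_lAS\subseteq S$ for $l\ne k$.* Given $v\in S$, perform four operations:

1. Steer $z$ by $Nv$.
2. Reset block $k$.
3. Move only block $l$, with stepsize $-\theta/N$.
4. Steer $z$ by $-Nv$.

Use the parameter $CN$ in place of $M$ for both steering operations. By (13), the net displacement is $\theta P_l\widetilde Av+\mathcal O(M^2/N)$, except with probability $\mathcal O(1/N)$. Hence $P_l\widetilde Av\in S$. This vector differs from $P_lAv$ by $P_lAYv$, which lies in $S$ by Step 1.

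*Step 3.* By Steps 1 and 2, the subspace $X_k\oplus\bigoplus_{l\ne k}(S\cap X_l)$ is invariant, so it contains $K_k$. Therefore $Z=K_k\cap X_k^\perp$ is contained in $S$. Steer by $-\Pi_Zx$, one vector of an orthonormal basis of $Z$ at a time. Since $z-\Pi_Zx=\Pi_{K_k^\perp}x$, the lemma follows. ∎

### 4.4 Proof of the upper bounds

**Lemma 11.** *For small $\varepsilon$, there is a rule of at most $CH_{b_*}(\varepsilon)$ steps that, from any starting point, ends with $\|x\|\le\varepsilon$ with probability at least $1/2$. If $b_*=1$, the probability is at least $1-C\varepsilon$.*

*Proof.* Set $W_0=\mathbf R^n$. Given a nonzero invariant subspace $W_j$, definition (5) provides a block $k_j$ with $1\le\dim P_{k_j}W_j\le b_*$. Put
$$W_{j+1}=W_j\cap K_{k_j}^\perp.$$
This subspace is invariant and $P_{k_j}W_{j+1}=0$. No block is chosen twice, so $W_J=0$ for some $J\le m$.

The subspace $\{v:\Pi_{W_j}v\in K_{k_j}\}$ is invariant and contains $X_{k_j}$. Hence $\Pi_{W_j}$ preserves $K_{k_j}$ and commutes with the projection onto it. Consequently,
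$$\Pi_{W_j}\Pi_{K_{k_j}^\perp}=\Pi_{W_{j+1}}. \tag{14}$$

We establish, for $j=J,J-1,\dots,0$ in turn,
$$\|\Pi_{W_j}x\|\le C\varepsilon,\qquad\|x\|\le\varepsilon^{-C}, \tag{15}$$
with constants that may grow at each stage. If a stage fails, the attempt is abandoned. A global reset gives (15) for $j=J$, except with probability $\varepsilon$.

Suppose (15) holds for $j+1$. Apply Lemma 10 with $k=k_j$ and $M=\varepsilon^{-C}\ge1/\varepsilon$. By (14), the resulting $z$ satisfies $\|\Pi_{W_j}z\|\le C\varepsilon$ and $\|z\|\le M+1$.

Next apply Lemma 9 with $W=W_j$, which leaves $z$ unchanged. Since $\Pi_{W_j}$ commutes with $Y$, equation (10) gives
$$\|\Pi_{W_j}x\|\le(1+1/\mu)\|\Pi_{W_j}z\|+\varepsilon,\qquad\|x\|\le\varepsilon^{-C}.$$
This is (15) for $j$.

The total length is at most $CH_{b_*}(\varepsilon)$, because $H_b\le CH_{b_*}$ for $b\le b_*$. The failure probability is at most $(m+1)\varepsilon+1/4$ in general, and at most $(3m+1)\varepsilon$ if $b_*=1$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

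*Proof of the upper bounds in Theorem 1.* Call the rule of Lemma 11 a trial at radius $\varepsilon$. Repeating trials until one succeeds gives $\mathcal N_\varepsilon\le CH_{b_*}(\varepsilon)$.

For $\mathcal E_T$, run trials and stop moving after the first success. Reserve the last $n$ steps for a global reset, used only if all trials fail. The failure event then contributes at most $C$ times its probability to $\mathbf E\|x_T\|^2$.

- If $b_*=1$, run one trial with $\varepsilon=e^{-cT}$. The error is at most $\varepsilon^2+C\varepsilon$.
- If $b_*=2$, put $\Lambda=(T/\log T)^{1/3}$ and $\varepsilon=e^{-\Lambda}$. There is time for $c\Lambda$ trials, so the error is at most $e^{-2\Lambda}+C2^{-c\Lambda}$.
- If $b_*\ge3$, run three trials at each radius $2^j\varepsilon$, for $j=0,1,\dots$, until the radius exceeds a small fixed constant. The bounds on the trial lengths decrease geometrically, so the total time is at most $CH_{b_*}(\varepsilon)$. Level $j$ is reached with probability at most $8^{-j}$. The error is therefore at most
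$$\sum_{j\ge0}8^{-j}4^j\varepsilon^2+C\varepsilon^3\le C\varepsilon^2.$$
Choosing $H_{b_*}(\varepsilon)=cT$ gives the last three rows of the table. ∎

## 5 Conclusion

For strongly convex quadratics with isotropic Gaussian noise and a generic start, the one-step criterion behind BCOS gives the best possible order exactly when the effective block size is at least five. Below that threshold, planning ahead gains a logarithmic, polynomial, stretched-exponential or exponential factor, and no rule gains more. For almost every Hessian, the smallest block decides the rate for the whole vector.

We have not classified coupled nonlinear problems beyond Theorem 3 and Proposition 8. We also do not know whether the same rates hold for coupled blocks when stepsizes must be bounded and nonnegative, since Lemma 10 uses both freedoms.

## Appendix A

### A.1 Proof of Proposition 2

In one step, the rule (4) does at least as well as the best common stepsize. Hence
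$$\mathbf E_tr_{t+1}^2\le r_t^2-\frac{\mu^2r_t^4}{r_t^2+n}. \tag{16}$$
Let $e_t=\mathbf Er_t^2$. Jensen's inequality gives $e_{t+1}\le e_t-\mu^2e_t^2/(e_0+n)$, so $e_T\le C/T$.

For the lower bound, note that $|\widehat\gamma_k|\le r^2$. For $r\le1$, write $x^+=r(e-\zeta)$ with $e=x/r$. Then $\|\mathbf E\zeta\|\le r^2$ and $\|\zeta\|\le r(1+\|\xi\|)$. For $\|\zeta\|\le1/2$,
$$\|e-\zeta\|^{-2}\le1+2\langle e,\zeta\rangle+C\|\zeta\|^2,$$
and the right side is nonnegative for every $\zeta$ if $C\ge1$. Also $\mathbf P(\|\zeta\|>1/2)\le Cr^4$.

It follows that $\psi(r)=\min\{1,\varepsilon^2/r^2\}$ satisfies
$$\mathbf E\psi(r^+)\le\psi(r)+C\varepsilon^2+C\min\{r^4,1\}$$
for $\varepsilon<r\le1$. The inequality is trivial for all other $r$. By (16), $\sum_{t\ge t_0}\mathbf E\min\{r_t^4,1\}\le Ce_{t_0}$. Therefore
$$\mathbf P(r_T\le\varepsilon)\le\mathbf E\psi(r_{t_0})+CT\varepsilon^2+Ce_{t_0}.$$
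Fix $t_0$ so that the last term is at most $1/8$. Take $\varepsilon^2=c/T$ so that the middle term is at most $1/8$. The first term tends to zero as $T\to\infty$, because $r_{t_0}>0$ almost surely. Hence $e_T\ge c/(2T)$ for large $T$. ∎

### A.2 Proof of Lemma 6

We may assume $\bar\gamma>0$. Put $\Delta=\ell^+-\ell$, $s=\bar\gamma/r$ and $\hat s=\min\{s,1\}$. Lemma 5(a) with $p=1$ gives
$$\mathbf Ee^{\Delta}\le C_1\min\{r/\|a\|,\,1/s\}.$$
Set $s_0=\max\{1,2C_1\}$. If $r>1/(2s_0)$, then $\mathbf E\Phi(\ell^+)\le C\,\mathbf E\|x^+\|^{-1}\le C$. For large $\Lambda$, this case does not occur when $\ell\ge2\Lambda$.

Assume from now on that $r\le1/(2s_0)$. Define $D=\Delta$ if $s\le s_0$, and $D=\max\{\Delta,-1\}$ otherwise. We claim that
$$\mathbf ED\le2s_0r-\tfrac12e^{-11/\hat s^2},\qquad\mathbf Ee^{|D|}\le C,\qquad\mathbf E\big[D^2e^{|D|/2}\big]\le C\hat s^2. \tag{17}$$

If $s>s_0$, then $\hat s=1$ and $\mathbf Ee^\Delta\le1/2$. All three bounds follow from $D\le-1+e^\Delta$ and $e^{|D|}\le e+e^\Delta$.

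Suppose $s\le s_0$. Then $\bar\gamma\le1/2$, so $r/2\le\|a\|\le3r/2$. Also $\|x^+-x\|\le sr(1+\|\xi\|)$. Thus $\mathbf Ee^\Delta\le2C_1$ and $e^{-\Delta}\le1+s_0(1+\|\xi\|)$, which proves the second bound.

On the event $s(1+\|\xi\|)\le1/2$, we have $|\Delta|\le2s(1+\|\xi\|)$. The complement has probability at most $Cs^8$. There we use $\Delta^2e^{|\Delta|/2}\le Ce^{3|\Delta|/4}$ and Hölder's inequality with exponents $4/3$ and $4$. This proves the third bound.

For the first bound, choose $k$ with $|\gamma_k|=\bar\gamma$. The function $\log\|x\|$ is subharmonic in each block separately, since every block has size at least two. Hence, conditionally on $\|\xi_k\|$, the mean of $\log\|x^+\|$ is at least $\log\|a\|$. If $\|\xi_k\|\ge9/(2s)$, then in fact $\|x^+\|\ge2\|a\|$, and this event has probability at least $e^{-11/\hat s^2}$. Together with $\log(r/\|a\|)\le2\bar\gamma\le2s_0r$, this proves (17).

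Now let $v=\min\{\ell,\Lambda\}$. We have $\Phi'(\ell)\ge v\log2$ and $r\Phi'(\ell)\le C$. Between $\ell$ and $\ell+D$, we have $\Phi''\le C\log(2+v)e^{|D|/2}$. Since $\Phi$ is nondecreasing and $\Delta\le D$, Taylor's formula and (17) give
$$\mathbf E\Phi(\ell^+)-\Phi(\ell)\le C-cv\,e^{-11/\hat s^2}+C\hat s^2\log(2+v).$$
If $\hat s^2\log(2+v)\le22$, the right side is at most a constant. Otherwise it is at most $C-cv(2+v)^{-1/2}+C\log(2+v)$, which is bounded above over $v\ge0$. This proves the first assertion.

Finally, suppose $\ell\ge2\Lambda$. Since $\Phi$ is affine on $[\Lambda,\infty)$,
$$\Phi(\ell^+)-\Phi(\ell)\le\Phi'(\Lambda)\max\{D,-\Lambda\}\le\Phi'(\Lambda)\big(D+e^{|D|-\Lambda}\big).$$
Taking expectations and using (17) with $r\le e^{-2\Lambda}$ proves the second assertion. ∎
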